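# Between End Point and Complete Path: Optimal Monte Carlo Estimators for Top-k Personalized PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The End Point and Complete Path methods estimate Personalized PageRank from the same random walks, and neither has the smaller variance on all graphs. We ask how close a single estimator can come to the better of the two on every graph at once. Let $c$ be the damping factor. For the PageRank of nodes and sets of nodes, the best possible factor is exactly $4/(4-c)$. It is attained by a method that discounts each visit by its distance from the end of the walk. For the whole covariance matrix, the best possible factor is the squared Mahler measure of $1+\sqrt c\,z+w$, which is less than $1.91$. Both lower bounds cover biased and nonlinear estimators. We then turn to top-$k$ baskets. The new method never needs more than a constant times the runs of End Point, and its misranking rate is within a constant factor of the better classical rate. On some graphs both classical methods need an unbounded factor more runs than it does.

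## 1 Introduction

Personalized PageRank measures the proximity of the nodes of a graph to a seed node. Its uses include personalized search [11] and local partitioning [1], and the survey [20] describes many others. It can be estimated from random walks that leave the seed and stop at each step with probability $1-c$. The End Point method records where the walks stop [9]. The Complete Path method records every visit [2].

Avrachenkov, Litvak, Nemirovsky, Smirnova and Sokol [3] compared the two methods as tools for finding the top-$k$ nodes. They computed the covariance matrix of Complete Path and concluded that it saves a factor of about $1/(1-c)$, under the approximation that a walk seldom returns to a node. Our question and its answer come from two observations.

**Observation 1:** Without that approximation, neither method is always better. At a page that the walk passes at most once, End Point loses a factor $1/(1-c)$ in variance. At a page that the walk cannot leave, Complete Path loses a factor $1+c$. One graph may contain pages of both kinds.

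**Observation 2:** The length of a walk is geometric. Hence a walk that survives the removal of its last $u$ steps is again a walk with the original law. Every position, counted from the end, gives an exact sample of Personalized PageRank.

The first observation raises the question: *how close can one estimator come to the better of the two methods, simultaneously on all graphs?* The second supplies a family of estimators, which we prove contains an optimal one.

The two methods are older than PageRank. They are the absorption estimator of von Neumann and Ulam [10] and the collision estimator of Wasow [19], and it is classical that their order depends on the problem [17]. Wide classes of unbiased estimators were studied by Khisamutdinov [13] and by Ermakov and Skvortzov [8], so we claim no novelty for unbiased reweighting itself. Our exponential weights have the form of Sutton's eligibility traces [18]. Cohen [5] judged estimators by a competitive ratio in a different sampling problem.

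The closest optimality result that we know is due to Metelli, Mutti and Restelli [15]. They show that the analogue of Complete Path is minimax, up to logarithmic factors, among chains with a given spectral gap. Other work changes the law of the walk length [6] or queries the graph in additional ways, which gives optimal or nearly optimal orders of query complexity [4, 12]. We keep the walks fixed and ask for the best use of them. To our knowledge, the exact comparison on every graph has not been considered before.

In Section 3 we find all pairs of factors that an estimator can guarantee against the two methods. In Section 4 we extend the comparison to convex losses and norms. In Section 5 we treat top-$k$ baskets, where Complete Path can lose a logarithmic factor even for fixed $c$.

## 2 Monte Carlo methods with fading weights

Let $P$ be the transition matrix of a finite directed graph, in which loops and link weights are allowed. Fix a seed $s$ and $c\in(0,1)$, and write $\alpha=1-c$. The Personalized PageRank is the row vector
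$$\pi=\alpha\,\mathbf 1_s^T[I-cP]^{-1}.$$
Let $X_0=s,X_1,\dots$ be the Markov chain with matrix $P$. Let $T$ be independent of it, with $P\{T=t\}=\alpha c^t$ for $t\ge0$. A *run* is the sequence $X_0,\dots,X_T$, and $X_T$ has law $\pi$.

Throughout we use the Poissonisation of [3, Section 5]. Thus "$m$ runs" means a Poisson number of independent runs with mean $m$.

**Definition 2.1.** A *filter* is a real sequence $(\phi_u)_{u\ge0}$ with $\sum_u c^u\phi_u^2<\infty$ and $\sum_u c^u\phi_u=1$. Its estimator is
$$\hat\pi_j=\frac1m\sum_{\text{runs}}\ \sum_{u=0}^T\phi_u\,1\{X_{T-u}=j\}.$$

Since $P\{T\ge u,\ X_{T-u}=j\}=c^u\pi_j$, every filter is unbiased. For a function $f$ on the nodes, $\hat\pi f=\sum_j\hat\pi_jf(j)$ has variance $V_\phi(f)/m$, where
$$V_\phi(f)=E\Big(\sum_{u=0}^T\phi_uf(X_{T-u})\Big)^2 .$$

The *exponential filters* are $\phi_u=(1-\lambda c)\lambda^u$ with $0\le\lambda\le1$. End Point (EP) is the case $\lambda=0$, and Complete Path (CP) is the case $\lambda=1$. We propose the value $\lambda=1/(2-c)$.

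**Algorithm 2.1 (MC Fading Path, FP).** Generate $m$ runs from $s$. In each run, give the node visited $u$ steps before the end the weight
$$\phi_u=\frac{2(1-c)}{(2-c)^{u+1}} .$$
Estimate $\pi_j$ by the total weight of node $j$ divided by $m$.

The work per run is of the same order as for Complete Path. The weights of any one run sum to less than 2.

**Illustrating example:** Let $c\ge1/2$, $0<\beta\le\alpha^4$ and $\gamma=\sqrt\alpha/2$. Take a seed $s$, two pages $a$ and $b$, and $\lceil\beta^{-3}\rceil$ dead ends, each linking only to itself. Set
$$P_{sa}=\frac{\beta}{\alpha c},\qquad P_{sb}=\frac{(1-\gamma)\beta}{\alpha c}.$$
All other transitions from $s$, $a$ and $b$ lead to a uniformly chosen dead end. Then $\pi_s=\alpha$, $\pi_a=\beta$, $\pi_b=(1-\gamma)\beta$, and each dead end has PageRank at most $\beta^3$. The top-2 basket is $\{s,a\}$. This graph has both kinds of pages in Observation 1, and we shall return to it twice.

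## 3 Variance based comparison with arbitrary estimators

By an *estimator* we now mean any rule that receives $m$, $c$ and the runs, as sequences of node names, and assigns a number $\hat\pi_j$ to every name. It may be randomised, biased and nonlinear, and it may process the runs jointly.

**Definition 3.1.** A pair $(x,y)$ of positive numbers is *attainable for sets* if, for arbitrarily large $m$, some estimator satisfies
$$m\,E(\hat\pi f-\pi f)^2\le\min\{x\,V_{EP}(f),\ y\,V_{CP}(f)\}\tag{1}$$
for every graph, every seed and every indicator function $f$. The pair is *attainable for all functions* if the same holds with arbitrary real $f$.

For a filter, condition (1) does not depend on $m$.

### 3.1 Reduction to filters

For a finitely supported sequence $f=(f_t)_{t\ge0}$, put
$$B(f)=\min\Big\{x\,Ef_T^2,\ \ y\,\alpha^2E\Big(\sum_{t\le T}f_t\Big)^2\Big\}.$$

**Lemma 3.1.** *If $(x,y)$ is attainable for sets, then there is a filter with*
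$$E\Big(\sum_{u\le T}\phi_uf_{T-u}\Big)^2\le B(f)\tag{2}$$
*for all finitely supported 0–1 sequences $f$. If $(x,y)$ is attainable for all functions, then there is a filter satisfying (2) for all finitely supported real sequences.*

**Proof.** We first note that an estimator satisfying (1) gives the value zero to every unvisited node $j$. Indeed, redirect the links into $j$ to a new dead end. The observed sample still has positive probability. In the new graph $\pi_j=V_{EP}(\mathbf 1_j)=0$, so (1) forces $\hat\pi_j=0$ on this sample.

Put $q=\lceil m^2\rceil$. Let the seed link uniformly to the heads of $q$ disjoint paths
$$(d,0)\to(d,1)\to\dots\to(d,q),\qquad d=1,\dots,q,$$
each ending in a loop. The number of runs entering path $d$ is Poisson with mean $\eta=mc/q$, and $\eta\to0$ as $m\to\infty$. The number of further steps of such a run has the law of $T$.

Fix a sequence $f$ of the class under consideration, and take $m$ so large that $f$ is supported on $t<q$. Let $f^d$ equal $f_t$ at $(d,t)$ and zero off path $d$. By (1),
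$$\|m\hat\pi f^d\|_2\le\sqrt{\eta B(f)}+\eta\,|Ef_T|.\tag{3}$$

Consider the event that exactly one run enters path $d$ and makes $l$ further steps. It has probability $\eta e^{-\eta}\alpha c^l$. Let $w^d_t(l)$ be the conditional expectation of $m\hat\pi_{(d,t)}$ on this event, and let $w_t(l)$ be the average of $w_t^d(l)$ over $d$. By the first paragraph, $w_t(l)=0$ for $l<t$. Jensen's inequality and (3) give
$$\Big\|\sum_tf_tw_t(T)\Big\|_2\le e^{\eta/2}\big(\sqrt{B(f)}+\sqrt\eta\,|Ef_T|\big).\tag{4}$$

Next we compute the means. Two or more runs enter path $d$ with probability at most $\eta^2/2$. By (3) and the Cauchy–Schwarz inequality, this event contributes $O(\eta^{3/2})$ to $E[m\hat\pi_{(d,t)}]$, uniformly in $d$. Hence
$$E\sum_d\hat\pi_{(d,t)}=c\,e^{-\eta}Ew_t(T)+O(\sqrt\eta).$$
Applying (1) to the set $\{(d,t):d\le q\}$ shows that the left side is within $\sqrt{x/m}$ of $\alpha c^{t+1}$. Therefore $Ew_t(T)\to\alpha c^t$.

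By (4), for each $t$ the variables $w_t(T)$ are bounded in $L^2$ as $m\to\infty$. Take a subsequence along which every $w_t(l)$ converges. By uniform integrability and Fatou's lemma, the limit array satisfies
$$w_t(l)=0\ \ (l<t),\qquad Ew_t(T)=\alpha c^t,\qquad E\Big(\sum_tf_tw_t(T)\Big)^2\le B(f)\tag{5}$$
for all $f$ in the class.

Finally we average over shifts, as in the Hunt–Stein argument [14]. The arrays satisfying (5) form a convex set. This set is bounded in each entry and, by the same reasoning, closed under entrywise limits.

If $w$ satisfies (5), then so does $(w_{t+n}(l+n))_{t,l}$. To see this, note that shifting $f$ by $n$ places multiplies $B(f)$ by $c^n$, and that $T-n$, given $T\ge n$, has the law of $T$.

Average the first $N$ shifts. Shifting this average once more changes each entry by $O(1/N)$. A subsequential limit is therefore shift invariant, so it has the form $w_t(l)=\phi_{l-t}$ for $l\ge t$. Then (5) says that $\phi$ is a filter satisfying (2). $\Box$

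### 3.2 Nodes and sets of nodes

Let us compute the variance of an exponential filter on a set $S$. Two visits at times $t$ and $t+d$, in a run of length $t+d+u$, have the product weight $(1-\lambda c)^2\lambda^{2u+d}$. That length has probability $\alpha c^{t+d+u}$. Summing over $t$, $d$ and $u$, we obtain
$$V_\lambda(\mathbf 1_S)=\frac{(1-\lambda c)^2}{1-\lambda^2c}\sum_{j\in S}\pi_j\Big(1+2\sum_{d\ge1}(\lambda c)^dP^d(j,S)\Big).\tag{6}$$
For $\lambda=1$ and a single node, this is the Poissonised form of the variance formula in [3].

**Theorem 3.1.** *A pair $(x,y)$ is attainable for sets if and only if $x\ge 1$, $y\ge1$ and*
$$\sqrt{x-1}+(1-c)\sqrt{y-1}\ \ge\ \sqrt{c(x-c)}.\tag{7}$$
*Every such pair is attained by an exponential filter. The smallest attainable value of $x=y$ is $4/(4-c)$, and MC Fading Path attains it.*

**Proof.** The bracket in (6) is at most $(1+\lambda c)/(1-\lambda c)$, and it is also at most its value for $\lambda=1$. So the exponential filter satisfies (1) with
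$$x_\lambda=\frac{1-\lambda^2c^2}{\Delta},\qquad y_\lambda=\frac{(1-\lambda c)^2}{\alpha\Delta},\qquad\text{where }\Delta=1-\lambda^2c.$$
We have
$$x_\lambda-1=\frac{\alpha c\lambda^2}{\Delta},\qquad y_\lambda-1=\frac{c(1-\lambda)^2}{\alpha\Delta},\qquad x_\lambda-c=\frac\alpha\Delta .$$
Thus $(x_\lambda,y_\lambda)$ satisfies (7) with equality. As $\lambda$ goes from 0 to 1, $x_\lambda$ goes from 1 to $1+c$.

Now let $(x,y)$ satisfy the conditions of the theorem. If $x\le1+c$, choose $\lambda$ with $x_\lambda=x$, and then $y_\lambda\le y$. If $x>1+c$, choose $\lambda=1$, for which $y_\lambda=1$.

Conversely, let $(x,y)$ be attainable and take the filter of Lemma 3.1. Put $\Phi=\phi_0+\dots+\phi_T$. Then $E\Phi=1$ and $E\phi_T=\alpha$. Inequality (2) for the indicator of $\{0\}$ gives $E\phi_T^2\le y\alpha^2$. For the indicators of $\{0,\dots,n\}$, together with Fatou's lemma, it gives $E\Phi^2\le x$. Hence $x,y\ge1$, and the standard deviations satisfy
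$$\sigma:=\sigma(\Phi)\le\sqrt{x-1},\qquad\sigma(\phi_T)\le\alpha\sqrt{y-1}.$$

The variable $\Phi-\phi_T$ is zero when $T=0$. Given $T\ge1$, it has the law of $\Phi$. Its variance is therefore $c(1+\sigma^2)-c^2=c(\sigma^2+\alpha)$. The triangle inequality yields
$$\sqrt{c(\sigma^2+\alpha)}-\sigma\le\alpha\sqrt{y-1}.$$
The left side decreases in $\sigma$, so we may replace $\sigma$ by $\sqrt{x-1}$. This gives (7).

For $x=y\ge1$, condition (7) reads $(2-c)^2(x-1)\ge c(x-c)$, that is, $x\ge4/(4-c)$. At $\lambda=1/(2-c)$ we have $x_\lambda=y_\lambda=4/(4-c)$. $\Box$

The lower bound for arbitrary estimators uses sets with many nodes. We do not claim it for nonlinear estimators that are judged on single nodes only.

**Illustrating example (cont.):** Take $c=0.85$. Formula (6) gives the following values of $V(\mathbf 1_j)/\pi_j$.

| | End Point | Complete Path | Fading Path |
|---|---|---|---|
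| page $a$ | 1 | 0.15 | 0.19 |
| a dead end | 1 | 1.85 | 1.27 |

In each row, Fading Path exceeds the better classical value by exactly the factor $4/(4-c)$.

### 3.3 The whole covariance matrix

Ranking depends on differences of estimates, so we also want (1) for signed functions. For a filter, this says that its covariance matrix is bounded by multiples of the two classical covariance matrices in the positive semidefinite order.

Associate with a filter and a bounded sequence $f$ the power series
$$H(z)=\sum_uc^{u/2}\phi_uz^u,\qquad G(z)=\sum_tc^{t/2}f_tz^t.$$
The filters correspond exactly to the functions $H$ in the Hardy space $H^2$ that have real coefficients and satisfy $H(\sqrt c)=1$. In particular,
$$H_{EP}(z)=1,\qquad H_{CP}(z)=\frac{\alpha}{1-\sqrt c\,z}.$$
Parseval's identity gives
$$E\Big(\sum_{u\le T}\phi_uf_{T-u}\Big)^2=\frac\alpha{2\pi}\int_0^{2\pi}|H(e^{i\omega})|^2\,|G(e^{i\omega})|^2\,d\omega.\tag{8}$$

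We use two classical facts that underlie Szegő's extremal theorem [7, Chapter 2]. Let $\nu$ be the Poisson measure on the unit circle for the point $\sqrt c$.

- Every $H\in H^2$ satisfies $\ln|H(\sqrt c)|\le\int\ln|H|\,d\nu$.
- If $\Lambda$ is positive and continuous on the circle, the outer function
$$O(z)=\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\ln\Lambda(e^{i\omega})\,d\omega\Big\}$$
is bounded and analytic in the disc. It satisfies $|O|=\Lambda$ almost everywhere on the circle, and $\ln|O(\sqrt c)|=\int\ln\Lambda\,d\nu$.

The Mahler measure $M(p)$ of a polynomial $p(z,w)$ is the geometric mean of $|p|$ over $|z|=|w|=1$.

**Theorem 3.2.** *A pair $(x,y)$ is attainable for all functions if and only if*
$$J(x,y):=\frac1{2\pi}\int_0^{2\pi}\ln\min\big\{x,\ y\,|1+\sqrt c\,e^{i\omega}|^2\big\}\,d\omega\ \ge\ 0,$$
*and in that case a filter attains it. The smallest attainable value of $x=y$ is*
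$$\kappa(c)=M(1+\sqrt c\,z+w)^2 .$$
*This value is nondecreasing in $c$ and tends to $1.9081\ldots$ as $c\to1$.*

**Proof.** On the circle put $\Lambda=\min\{x,y|H_{CP}|^2\}^{1/2}$. The measure $\nu$ is the image of the uniform measure under
$$\zeta\mapsto z=\frac{\zeta+\sqrt c}{1+\sqrt c\,\zeta},$$
and this substitution gives $H_{CP}(z)=1+\sqrt c\,\zeta$. Hence $\int\ln\Lambda\,d\nu=J/2$.

Suppose that $J\ge0$. Since $\Lambda(\bar z)=\Lambda(z)$, the outer function $O$ has real coefficients, and $O(\sqrt c)=e^{J/2}\ge1$. So $H=O/O(\sqrt c)$ defines a filter with $|H|\le\Lambda$. Apply (8) to $f_t=f(X_t)$, conditionally on the infinite trajectory, and take expectations. This proves (1).

Conversely, let $(x,y)$ be attainable and take the filter of Lemma 3.1. By (2) and (8), every real polynomial $G$ satisfies
$$\int|H|^2|G|^2\,d\omega\le x\int|G|^2\,d\omega,\qquad\int|H|^2|G|^2\,d\omega\le y\int|H_{CP}|^2|G|^2\,d\omega.$$
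As $H$ and $H_{CP}$ have real coefficients, each integral for $G_1+iG_2$, with $G_1$ and $G_2$ real polynomials, is the sum of those for $G_1$ and $G_2$. So the inequalities hold for complex polynomials too. Let $|G|^2$ run through the translated Fejér kernels. The Fejér means of an integrable function converge to it almost everywhere, and so $|H|\le\Lambda$ almost everywhere. Thus $0=\ln|H(\sqrt c)|\le J/2$.

The mean of $\ln|1+\sqrt c\,e^{i\omega}|$ is zero. Therefore $J(x,x)\ge0$ is equivalent to
$$\ln x\ge\frac1\pi\int_0^{2\pi}\ln^+|1+\sqrt c\,e^{i\omega}|\,d\omega .$$
By Jensen's formula in the variable $w$, the right side equals $2\ln M(1+\sqrt c\,z+w)$. It is nondecreasing in $c$ because $\ln^+|1+z|$ is subharmonic. Its limit follows by continuity from Smyth's evaluation [16],
$$\ln M(1+z+w)=\frac{3\sqrt3}{4\pi}L(\chi_{-3},2)=0.32306\ldots\qquad\Box$$

The table lists the worst-case ratios to $\min\{V_{EP},V_{CP}\}$. For the classical methods they come from (6) and from the extreme values $(1\pm\sqrt c)^2$ of $|H_{CP}|^2$.

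| | Ratio | $c=0.3$ | $c=0.85$ | $c\to1$ |
|---|---|---|---|---|
| Sets, End Point | $1/(1-c)$ | 1.43 | 6.67 | $\infty$ |
| Sets, Complete Path | $1+c$ | 1.30 | 1.85 | 2 |
| **Sets, optimum** | $4/(4-c)$ | 1.08 | 1.27 | 4/3 |
| All functions, End Point | $(1-\sqrt c)^{-2}$ | 4.89 | 164 | $\infty$ |
| All functions, Complete Path | $(1+\sqrt c)^2$ | 2.40 | 3.69 | 4 |
| **All functions, optimum** | $\kappa(c)$ | 1.42 | 1.81 | 1.908 |

The normal approximation used in [3] for the probability of misranking two nodes increases with the variance of $\hat\pi_i-\hat\pi_j$. With $1.91m$ runs, the filter of Theorem 3.2 therefore does at least as well in this approximation as both classical methods do with $m$ runs, for every pair in every graph. For the true probabilities we return to Fading Path, whose weights are positive and summable.

## 4 Comparison based on convex losses

From now on $\lambda=1/(2-c)$, so that $1-\lambda c=2(1-\lambda)=2\lambda\alpha$. Attach to each run an independent variable $U$ with $P\{U=u\}=(1-\lambda)\lambda^u$, $u\ge0$. For $t\ge0$,
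$$P\{T-U=t\}=\alpha c^t\,\frac{1-\lambda}{1-\lambda c}=\frac12\,\alpha c^t.\tag{9}$$
Cutting a run at time $T-U$ thus leaves a run with the original law with probability $1/2$, and leaves nothing otherwise. Cutting at time $T-U-1$ does the same with probability $c/2$.

Let $N$ be the vector of visit counts of a run, and let $N'$ be the same vector after the second kind of cut. The visit made $u$ steps before the end survives this cut with probability $1-\lambda^u$. Hence
$$\sum_{u=0}^T\lambda^u\,\mathbf 1^T_{X_{T-u}}=N-E[N'\mid\text{run}].\tag{10}$$

**Theorem 4.1.** *The following hold on every graph and for every $m$.*

*(i) For every convex function $\Psi$,*
$$E\,\Psi\big(\hat\pi^{FP}(m)\big)\le E\,\Psi\big(\hat\pi^{EP}(m/2)\big).$$

*(ii) For every seminorm and every $p\ge1$,*
$$\big(E\|\hat\pi^{FP}(m)-\pi\|^p\big)^{1/p}\le4\,\big(E\|\hat\pi^{CP}(m)-\pi\|^p\big)^{1/p}.$$

**Proof.** (i) Cut every run at time $T-U$. By (9) and Poisson thinning, we obtain a sample of $m/2$ runs. Given the original runs, the expected End Point estimate from this sample puts weight $2(1-\lambda)\lambda^u/m$ on $X_{T-u}$. This is the Fading Path estimate, and Jensen's inequality applies.

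(ii) Let $S_m$ be the centred sum of the vectors $N$ over $m$ runs, and let $S'$ be the centred sum of the vectors $N'$. Then $\hat\pi^{CP}-\pi=\alpha S_m/m$, and (10) gives
$$\hat\pi^{FP}-\pi=\frac{2\lambda\alpha}m\big(S_m-E[S'\mid\text{runs}]\big).$$
The vector $S'$ has the law of $S_{cm/2}$. In law, $S_m$ is $S_{cm/2}$ plus an independent centred vector, so $E\|S'\|^p\le E\|S_m\|^p$. The inequalities of Jensen and Minkowski give the factor $4\lambda\le4$. $\Box$

By (i), every Chernoff bound for End Point holds for Fading Path with twice the runs. Part (ii) applies, for instance, to the relative error $\max_j|\hat\pi_j-\pi_j|/\max\{\pi_j,\pi_k\}$.

## 5 Detection of the top-k basket

Number the nodes in decreasing order of PageRank and assume that $\pi_k>\pi_{k+1}$. As in [3], the *misranking probability* is
$$P\Big\{\min_{i\le k}\hat\pi_i\le\max_{j>k}\hat\pi_j\Big\}.$$
The indicator of this event is not convex, so Theorem 4.1 does not apply to it directly. We have not optimised the constants in this section.

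### 5.1 Number of runs

The following lemma turns a small tail probability into a small Chernoff bound.

**Lemma 5.1.** *Let $W$ be a Poisson variable or the negative of one. Let $r$ be an integer with $0<p:=P\{W\ge r\}\le1/10$. Then, for some $\theta>0$,*
$$Ee^{\theta(W-r+1/2)}\le p^{1/250}.$$

**Proof.** The probabilities of $W$ form a log-concave sequence, and hence so do the tails $Q(t)=P\{W\ge t\}$. Put $L=-\ln p$ and $h=\ln(Q(r-1)/Q(r))\le L$. Log-concavity gives $Q(t)\le e^{-L-h(t-r)}$ for every integer $t$. Since $Q(t)\to1$ as $t\to-\infty$, we have $h>0$.

It follows that $W$ is stochastically smaller than $r+(\mathcal E-L)/h$, where $\mathcal E$ is a standard exponential variable. With $\theta=h/10$,
$$Ee^{\theta(W-r+1/2)}\le\tfrac{10}9\,e^{-L/10+h/20}\le\tfrac{10}9\,p^{1/20}.$$
Finally, $10/9<10^{0.046}\le p^{-0.046}$. $\Box$

**Theorem 5.1.** *Suppose that End Point with $m$ runs has misranking probability at most $\delta\le1/100$. Then Fading Path with any $m'\ge1500\,m$ runs has misranking probability at most $\delta$. This holds for every graph, every $k$ and every $c$.*

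**Proof.** The End Point counts $Y_j$ are independent Poisson variables. So $Y_-=\min_{i\le k}Y_i$ and $Y_+=\max_{j>k}Y_j$ are independent. Let $r$ be the largest integer with $P\{Y_-<r\}\le\sqrt\delta$. Then $P\{Y_-\le r\}>\sqrt\delta$, while
$$P\{Y_-\le r\}\,P\{Y_+\ge r\}\le P\{Y_-\le Y_+\}\le\delta .$$
Hence $P\{Y_+\ge r\}\le\sqrt\delta$, and in particular $r\ge1$.

Put $p_v=P\{Y_v\le r-1\}$ for $v\le k$, and $p_v=P\{Y_v\ge r\}$ for $v>k$. Each $p_v$ is at most $\sqrt\delta\le1/10$. By independence, $\prod_v(1-p_v)\ge0.9^2$, so $\sum_vp_v<1$.

Write $m'=2Rm$ with $R\ge750$, and consider the threshold $\tau=(r-1/2)/m$. Nodes with zero PageRank always stay below it. For any other $j>k$, Markov's inequality, Theorem 4.1(i) and Lemma 5.1 give
$$P\{\hat\pi^{FP}_j(m')\ge\tau\}\le Ee^{\theta Rm(\hat\pi_j^{EP}(Rm)-\tau)}=\big(Ee^{\theta(Y_j-r+1/2)}\big)^R\le p_j^3 .$$
For $i\le k$, apply the lemma to $-Y_i$ and the integer $1-r$. In the same way we get $P\{\hat\pi_i^{FP}(m')\le\tau\}\le p_i^3$.

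If none of these events occurs, the basket is correct. Their total probability is at most $\sum_vp_v^3\le\delta\sum_vp_v\le\delta$. $\Box$

### 5.2 Geometric rate of convergence

Fix one of the three methods, and let $F_{ij}$ be the weight that one run gives to $i$ minus the weight that it gives to $j$. By Cramér's theorem and a finite union bound, the misranking probability is $e^{-mI+o(m)}$, where
$$I=\min_{i\le k<j}I_{ij},\qquad I_{ij}=\sup_{\theta\ge0}E\big(1-e^{-\theta F_{ij}}\big).$$
Multiplying $F_{ij}$ by a positive constant does not change $I_{ij}$.

**Theorem 5.2.** *For every graph, every $k$ and every $c$,*
$$I^{FP}\ge\max\{I^{EP}/2,\ I^{CP}/66\}.$$

**Proof.** It suffices to treat one pair $i\le k<j$. The first bound is Theorem 4.1(i) with an exponential function $\Psi$.

For the second bound, put $D=N_i-N_j$, $\mu_\pm=ED^\pm$ and $\mu=\mu_+-\mu_->0$. Along a run, the difference of the two counts changes by at most one at each step. It first reaches any level $n\ge1$ at node $i$. By the strong Markov property, $P\{D\ge n\}$ is therefore geometric in $n\ge1$, and the same argument applies to $P\{D\le-n\}$.

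Thus, given its sign, $|D|$ is geometric on $\{1,2,\dots\}$ with some mean $g_+$ or $g_-$. We set $g_-=1$ if $\mu_-=0$. With $v=1/(1-e^{-\theta})$, summing the two geometric series gives
$$E(1-e^{-\theta D})=\frac{\mu_+}{v+g_+-1}-\frac{\mu_-}{v-g_-}\qquad\text{for }v>g_-.$$
For the remaining $\theta>0$ the value is $-\infty$. Maximising over $v$ and writing $g=\max\{g_+,g_-\}$, we obtain
$$I_{ij}^{CP}=\frac{(\sqrt{\mu_+}-\sqrt{\mu_-})^2}{g_++g_--1}\le\frac{\mu^2}{g\,E|D|}.\tag{11}$$

By (10), the difference for Fading Path is a positive multiple of $F=D-E[D'\mid\text{run}]$. Here $D'$ has the law of $D$ with probability $c/2$ and is zero otherwise. So $EF\ge\mu/2$. The function $\chi(t)=e^t-1-t$ is convex and nonnegative, and hence
$$E\chi(-\theta F)\le\tfrac12E\chi(-2\theta D)+\tfrac12E\chi(2\theta D')\le E\cosh(2\theta D)-1.$$
A geometric variable with mean $g_\pm$ has $n$th rising factorial moment $n!\,g_\pm^n$. Therefore $E|D|^n\le n!\,g^{n-1}E|D|$. For $2\theta g<1$ it follows that
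$$E(1-e^{-\theta F})=\theta EF-E\chi(-\theta F)\ge\frac{\theta\mu}2-\frac{4\theta^2g\,E|D|}{1-4\theta^2g^2}.$$
Choose $\theta=\mu/(16gE|D|)$, so that $\theta g\le1/16$. Using (11), we conclude that
$$I_{ij}^{FP}\ge\Big(\frac1{32}-\frac1{63}\Big)\frac{\mu^2}{g\,E|D|}\ge\frac{I_{ij}^{CP}}{66}.\qquad\Box$$

Against Complete Path we have thus compared error norms for every $m$, and misranking probabilities at the level of their rates. We do not know whether Theorem 5.1 also holds with Complete Path in place of End Point.

### 5.3 An unbounded gain over both methods

**Illustrating example (cont.):** In the graph of Section 2, End Point is slow to separate $a$ from $b$. Complete Path separates them quickly, but one long run can lift a dead end into its basket. The next theorem shows that Fading Path avoids both difficulties.

**Theorem 5.3.** *There are absolute constants $K$ and $\beta_0>0$ such that the following holds in the illustrating example with $k=2$, whenever $c\ge1/2$ and $\beta\le\min\{\alpha^4,\beta_0\}$.*

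*(i) Fading Path with $K/\beta$ runs, and End Point with $K/(\alpha\beta)$ runs, have misranking probability at most $1/100$.*

*(ii) End Point has misranking probability at least $1/4$ for all $m\le1/(2\alpha\beta)$.*

*(iii) Complete Path has misranking probability at least $1/2$ for all $m\le\ln(1/\beta)/(80\beta)$.*

**Proof.** (i) A node $v\in\{s,a,b\}$ is never revisited, and $\pi_v\ge\beta/2$. By (6), in both cases the variance of $\hat\pi_v$ is at most $4\alpha\beta\pi_v/(3K)$. By Chebyshev's inequality, all three estimates have relative error less than $\gamma/2$, except with probability $128/K$. On this event the level $(1-\gamma/2)\beta$ separates $s$ and $a$ from $b$.

Two runs reach the same dead end with probability at most $m^2\beta^3/2\le K^2\sqrt\beta$. If this does not happen, every dead end has an estimate at most $2/m\le2\beta/K$. It remains to take $K$ large and then $\beta_0$ small.

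(ii) The counts $Y_a$ and $Y_b$ are independent Poisson variables with means $m\beta$ and $(1-\gamma)m\beta$. The relative entropy of the second law with respect to the first is at most $m\beta\gamma^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $P\{Y_a\le Y_b\}\ge1/2-1/4$.

(iii) The total number of visits to $a$ has mean $m\beta/\alpha$. If $m\le\beta^{-1/2}$, then $a$ is unvisited with probability at least $1-\beta^{1/4}$.

Otherwise put $r=\lceil10m\beta/\alpha\rceil$. With probability at least $9/10$, node $a$ receives fewer than $r$ visits. Any run with $T\ge r+1$ pays at least $r$ visits to a single dead end. Since $c\ge1/2$ and $\ln(1/c)\le2\alpha$, the number of such runs is Poisson with mean
$$mc^{r+1}\ge\tfrac14\,m\,e^{-20m\beta}\ge\tfrac14\,\beta^{-1/4}.$$
In both cases the claim follows when $\beta_0$ is small. $\Box$

For fixed $c\ge1/2$, Complete Path therefore needs $\Omega(\ln(1/\pi_k))$ times as many runs as End Point on these graphs, although its variance at each node is at most twice as large. If we take $1-c=1/\ln(1/\beta)$ instead, both classical methods need $\Omega(\ln(1/\pi_k))$ times as many runs as Fading Path on the same graph.
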